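# Catalan Averaging and the Sharp Approximation Constant 1/3 for a Class of Player Convex Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Nash equilibrium problems whose costs are convex in the full decision vector and whose constraints, which need not be shared, have convex graphs. We assume that the strategies range over compact sets, that the costs take values in $[0,1]$, and that each player knows a fallback strategy which is always feasible. No monotonicity, differentiability or constraint qualification is required. Averaging best responses with Catalan weights then preserves feasibility and, after $K$ rounds, yields a point whose regret, averaged over the players, is at most $(K+3)/(3K+3)$. This bound is exactly optimal among deterministic best response methods if there are at least $2K+3$ players and the dimension is large enough. Over all numbers of players and all dimensions, the limit $1/3$ also cannot be improved by deterministic methods that solve a fixed number of optimization subproblems to a fixed accuracy. The corresponding sharp multiplicative constant is $2$. A second method brings the regret of every single player down to $e^{-1/2}+\delta$ with at most $1/\delta$ moves per player.

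**Key Words:** Generalized Nash equilibrium, Nikaido-Isoda function, graph-convexity, approximate equilibrium, oracle complexity, Catalan numbers.

## 1 Introduction

The subject of this paper is the generalized Nash equilibrium problem (GNEP) in which each of $N$ players has constraints of their own that depend on the decisions of the rivals. We ask how close to an equilibrium one is guaranteed to get when the game has no monotonicity properties.

A survey of GNEPs is given in [8]. Convergence results for non-shared constraints typically rely on monotonicity, contraction or nonsingularity conditions, see [6, 12]. Some restriction is to be expected. Computing equilibria is PPAD-hard already for polynomial costs on boxes which are strongly convex in the players' own variables [14].

Our starting point is the work of Harms, Hoheisel and Kanzow [9]. They consider costs that are convex in all variables and constraints with convex graphs. They observe that the regularized Nikaido-Isoda gap function is then a difference of convex functions, and they derive a smooth unconstrained dual. This dual can have stationary points which are not solutions, so descent methods come without a guarantee. The convexity assumptions do not make exact equilibria easy either: adding a large multiple of $\|x^{-\nu}\|^2$ to the costs from [14] makes them convex on the box and does not change the equilibria.

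This raises the question of how small the gap function can be made with certainty. For finite games, the analogous question has been studied extensively. The constants $1/2$, $0.3393$ and $1/3$ were obtained for bimatrix games in [3], [17] and [4], respectively, whereas the recent bound in [16] tends to the trivial value $1$ as the number of players grows. These results concern multilinear costs without coupled constraints and do not apply to the class from [9]. We know of no earlier constant guarantee for that class.

We answer the question in the oracle model, under the additional assumptions that the strategy sets are compact and that a profile $c$ of always feasible fallback strategies is known. Our method is

$$z_0=c,\qquad x_k=\sum_{j=0}^{k-1}\frac{C_jC_{k-1-j}}{C_k}\,z_j,\qquad z_k=\text{a best response to }x_k,$$

where $C_k$ is the $k$th Catalan number. For costs with values in $[0,1]$, we prove the following.

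* Every $x_k$ is feasible, although the points $z_j$ need not be. After $K$ rounds of best responses, the method returns a point with average regret at most $\frac{K+3}{3K+3}$ (Corollary 3.3).
* No deterministic method with $K$ rounds has a better guarantee, provided that $N\ge 2K+3$ and the dimension is large enough. This holds even for affine costs and linear constraints (Theorem 4.3).
* In the same sense, the same iterates are optimal for every combination of additive and multiplicative error. The smallest factor for which the additive error tends to zero is $2$.

The iteration belongs to the mean value methods of Mann [10], as do the relaxation methods of [18]. Optimal Mann weights for nonexpansive mappings are studied in [2], and Catalan numbers occur in a different role in the analysis in [1]. Our second iterate resembles the half-and-half mixture from [3]. The lower bound uses the resisting oracle technique of [11]. The new ingredients are an identity which writes $(x_k,x_k)$ as a convex combination of points in the graph of the constraints, and a matrix inequality which shows that no other feasible way of averaging is better.

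Section 2 introduces the class of games and the required facts on Catalan numbers. Section 3 analyzes the method, and Section 4 proves its optimality. Section 5 gives a guarantee that holds for all players at a single point.

As for notation, $\mathbf 1$ is the column vector of ones, $e_\ell$ is a unit row vector, and $\operatorname{gph}$ denotes the graph of a set-valued mapping. Inequalities between vectors or matrices are meant entrywise.

## 2 Preliminaries

### 2.1 The Class of Games

Player $\nu\in\{1,\dots,N\}$ controls the block $x^\nu\in\mathbb R^{n_\nu}$ of $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad x^\nu\in X_\nu(x^{-\nu}).$$

A solution of this problem is a *best response* to $x$. We put $\Omega(x):=X_1(x^{-1})\times\dots\times X_N(x^{-N})$.

**Assumption 2.1** *There are a compact convex set $Y=Y_1\times\dots\times Y_N$ and a known point $c\in Y$ such that, for all $\nu$:*

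*(a) $\theta_\nu$ is continuous, and it is convex on $Y$ with $\theta_\nu(Y)\subseteq[0,1]$;*

*(b) $\operatorname{gph}X_\nu$ is closed and convex;*

*(c) $c^\nu\in X_\nu(x^{-\nu})\subseteq Y_\nu$ for all $x\in Y$.*

Parts (a) and (b) are the convexity assumptions from [9]. The range $[0,1]$ is a normalization, which means that regrets are measured relative to the variation of the costs on $Y$.

Part (c) is an additional requirement. In a standard Nash game on $Y$, it holds for every $c\in Y$. It also holds if $X_\nu(x^{-\nu})=\{x^\nu\in Y_\nu\mid g^\nu(x)\le0\}$ with convex functions satisfying $g^\nu(c^\nu,\cdot)\le 0$ on $Y$. An example is a firm whose capacities depend on the other firms, but which can always decide not to produce. A shared capacity that the rivals alone can exceed within $Y$ is not covered.

The feasible set is $W:=\{x\in Y\mid x\in\Omega(x)\}$. For $x\in Y$, we define the payoff and the best response payoff

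$$u_\nu(x):=1-\theta_\nu(x),\qquad v_\nu(x):=\max_{z^\nu\in X_\nu(x^{-\nu})}u_\nu(z^\nu,x^{-\nu}).$$

Both lie in $[0,1]$, and $v_\nu-u_\nu$ is the *regret* of player $\nu$. The sum $V:=\sum_\nu(v_\nu-u_\nu)$ is the Nikaido-Isoda gap function [13]. It is nonnegative on $W$, and its zeros in $W$ are the equilibria in $Y$. For $R\ge1$, we put

$$E_R(x):=\frac1N\sum_{\nu=1}^N\big(v_\nu(x)-R\,u_\nu(x)\big).$$

Thus $E_1=V/N$ is the average regret. In general, $E_R(x)\le\varepsilon$ says that deviations raise the average payoff by at most the factor $R$ and the additive term $\varepsilon$.

### 2.2 Catalan Weights

The Catalan numbers $C_k=\frac1{k+1}\binom{2k}{k}$ satisfy $C_k=\sum_{j=0}^{k-1}C_jC_{k-1-j}$ for $k\ge1$, see [15]. Hence the weights

$$p_{kj}:=\frac{C_jC_{k-1-j}}{C_k}\qquad(0\le j<k)$$

sum to one for each $k\ge1$. The following identity is the reason for using them.

**Lemma 2.2** *Let $z_0,z_1,\dots$ be arbitrary vectors and $x_k:=\sum_{j=0}^{k-1}p_{kj}z_j$. Then, for all $k\ge1$,*

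$$(x_k,x_k)=p_{k0}\,(z_0,z_{k-1})+\sum_{j=1}^{k-1}p_{kj}\,(z_j,x_j).$$

**Proof.** The first components agree by definition. For $i\le k-2$, the coefficient of $z_i$ in $\sum_{j=1}^{k-1}p_{kj}x_j$ is

$$\sum_{j=i+1}^{k-1}p_{kj}p_{ji}=\frac{C_i}{C_k}\sum_{j=i+1}^{k-1}C_{k-1-j}C_{j-1-i}=\frac{C_iC_{k-1-i}}{C_k}=p_{ki}.$$

The only term of $x_k$ that is missing is therefore $p_{k,k-1}z_{k-1}$, and $p_{k,k-1}=p_{k0}$. □

All our bounds are expressed by the numbers $\Gamma_k=\Gamma_k(R)$ defined by

$$\Gamma_0:=0,\qquad \Gamma_k:=1+R\sum_{j=0}^{k-1}p_{kj}\Gamma_j\quad(k\ge1).\tag{1}$$

To evaluate them, consider the formal power series $t:=\sum_{k\ge0}C_ks^{k+1}$. The Catalan recursion gives

$$s=t-t^2,\qquad \sum_{k\ge0}C_ks^k=\frac1{1-t}.\tag{2}$$

**Lemma 2.3** *For $R\ge1$, the following statements hold:*

*(a) $\sum_{k\ge0}C_k\Gamma_ks^k=\sum_{j\ge1}R^{j-1}\dfrac{t^j}{1-t}$.*

*(b) $\Gamma_k(1)=\dfrac{3k}{k+2}$ and $\Gamma_k(2)=k$.*

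*(c) $\Gamma_k(R)$ is nondecreasing in $k$. Its limit is $\dfrac{4-R}{(2-R)^2}$ if $R<2$, and $+\infty$ otherwise.*

**Proof.** (a) Let $G$ be the series on the left. Multiplying (1) by $C_ks^k$ and summing over $k$ gives $G=\frac{t}{1-t}+RtG$, which is the claim.

(b) For $R=1$, we have $G=(1-t)^{-2}-(1-t)^{-1}$. Hence $C_k\Gamma_k=C_{k+1}-C_k$, and $C_{k+1}/C_k=(4k+2)/(k+2)$. For $R=2$, we have $G=(1-2t)^{-1}-(1-t)^{-1}$ and $1-2t=\sqrt{1-4s}$. Hence $C_k\Gamma_k=\binom{2k}k-C_k=kC_k$.

(c) By Lagrange inversion, the coefficient of $s^k$ in $t^j/(1-t)=t^{j+1}/s$ is $\frac{j+1}{k+1}\binom{2k-j}{k}$ for $j\le k$, and zero for $j>k$. Therefore

$$\Gamma_k=\sum_{j=1}^k(j+1)R^{j-1}\prod_{i=0}^{j-1}\frac{k-i}{2k-i}.$$

Each factor of the product is nondecreasing in $k$ and tends to $1/2$. So $\Gamma_k$ increases to $\sum_{j\ge1}(j+1)R^{j-1}2^{-j}$, which has the stated value. □

## 3 The Catalan Averaging Method

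We allow the best responses to be computed with an error $\varepsilon\ge0$.

**Algorithm 3.1** *Put $z_0:=c$. For $k=1,2,\dots$:*

*(S.1) Put $x_k:=\sum_{j=0}^{k-1}p_{kj}z_j$.*

*(S.2) For each $\nu$, find $z_k^\nu\in X_\nu(x_k^{-\nu})$ with $u_\nu(z_k^\nu,x_k^{-\nu})\ge v_\nu(x_k)-\varepsilon$.*

The first iterates are $x_1=c$, $x_2=\frac12(c+z_1)$ and $x_3=\frac15(2c+z_1+2z_2)$. The method has no step size to choose, and no player needs to know the costs or constraints of the others.

**Theorem 3.2** *Let Assumption 2.1 hold. Then Algorithm 3.1 is well-defined, and:*

*(a) $x_k\in W$ for all $k\ge1$.*

*(b) For all $k\ge1$ and $R\ge1$, there are weights $\omega_1,\dots,\omega_k\ge0$ with sum one, depending only on $k$ and $R$, such that*

$$\sum_{j=1}^k\omega_j\big(v_\nu(x_j)-R\,u_\nu(x_j)\big)\le\frac1{\Gamma_k(R)}+\varepsilon\qquad\text{for every player }\nu.$$

**Proof.** By induction and Assumption 2.1 (c), all $x_k$ and $z_k$ exist and lie in $Y$. Fix $\nu$. In Lemma 2.2, take block $\nu$ from the first component and the remaining blocks from the second. This gives

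$$x_k=p_{k0}\,(c^\nu,z_{k-1}^{-\nu})+\sum_{j=1}^{k-1}p_{kj}\,(z_j^\nu,x_j^{-\nu}).\tag{3}$$

(a) We have $c^\nu\in X_\nu(z_{k-1}^{-\nu})$ and $z_j^\nu\in X_\nu(x_j^{-\nu})$. Since $\operatorname{gph}X_\nu$ is convex, (3) yields $x_k^\nu\in X_\nu(x_k^{-\nu})$.

(b) Put $w_j:=u_\nu(z_j^\nu,x_j^{-\nu})$ and $r_j:=v_\nu(x_j)-Ru_\nu(x_j)-\varepsilon$ for $j=1,\dots,k$. Since $u_\nu$ is concave and nonnegative on $Y$, (3) gives

$$u_\nu(x_i)\ge\sum_{j=1}^{i-1}p_{ij}w_j\qquad(i=1,\dots,k).$$

Let $P$ be the strictly lower triangular $k\times k$ matrix with entries $p_{ij}$, $1\le j<i\le k$. Together with (S.2), the last inequality shows that $r\le(\mathrm{Id}-RP)w$.

The matrix $B:=(\mathrm{Id}-RP)^{-1}=\sum_{m<k}(RP)^m$ is nonnegative, so $Br\le w\le\mathbf 1$. Moreover, $B\mathbf 1=(\Gamma_1,\dots,\Gamma_k)^T$ by (1). The last row of $Br\le\mathbf 1$ is the assertion with $\omega_j:=B_{kj}/\Gamma_k$. □

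For $R=1$ and $\varepsilon=0$, part (b) says that an iterate drawn according to $\omega$ gives every player an expected regret of at most $\frac{k+2}{3k}$. The next result selects one iterate deterministically. A *round* is the computation of exact best responses and payoffs of all players at one point.

**Corollary 3.3** *Let Assumption 2.1 hold, and let $K\ge0$ and $R\ge1$. With $K$ rounds, Algorithm 3.1 provides a point $x\in W$ with $E_R(x)\le1/\Gamma_{K+1}(R)$. For $R=1$ and $R=2$, respectively, this reads*

$$\frac{V(x)}N\le\frac{K+3}{3K+3},\qquad\qquad\sum_\nu v_\nu(x)\le2\sum_\nu u_\nu(x)+\frac N{K+1}.$$

**Proof.** Average Theorem 3.2 (b) over the players, with $k=K+1$ and $\varepsilon=0$. It follows that one of $x_1,\dots,x_{K+1}$ satisfies the bound. After $K$ rounds, we know $E_R(x_1),\dots,E_R(x_K)$ and the point $x_{K+1}$. If none of the first $K$ points satisfies the bound, return $x_{K+1}$. The special cases follow from Lemma 2.3 (b). □

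The regularized gap function from [9] is at most $V$, so it obeys the same bound. Local minimization of $V$ has no comparable guarantee.

**Example 3.4** Let $N=2$, $Y=[0,1]^2$, $c=0$ and $0<\delta<1$. Put $\theta_\nu(x):=1-x^\nu$ and $X_\nu(x^{-\nu}):=[0,\min\{1,\,1-\delta+2x^{-\nu}\}]$. Then Assumption 2.1 holds, and $V(x)=2-2\delta+x^1+x^2$ near the origin. Hence the origin is a strict local minimizer of $V$ on $W$, with average regret $1-\delta$. ◇

## 4 Optimality of the Method

We now construct games for which Corollary 3.3 cannot be improved. For the construction, fix $R\ge1$, $M\ge1$ and $N\ge2M+1$.

A *label system* is a finite set $L\ni0$ together with matrices $A_1,\dots,A_N\in\mathbb R^{L\times L}$. Let $\Sigma(L)$ be the simplex of probability row vectors on $L$, and define the polytope

$$W(L):=\{a\in\Sigma(L)^N\mid a^\nu A_\mu\le a^\mu\ \text{ for all }\nu\ne\mu\}.$$

We start from $L=\{0\}$ and $A_\mu=0$. An *extension* chooses finitely many points $a_\ell\in W(L)$ and adds a new label $\ell$ for each of them. Row $\ell$ of $A_\mu$ is $a_\ell^\mu$, and the new columns are zero. Vectors are padded with zeros, so $W(L)$ only grows under extensions.

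We only consider systems obtained by at most $M$ extensions. With $d:=e_0^T$, they satisfy

$$A_\mu\ge0,\qquad A_\mu\mathbf 1=\mathbf 1-d,\qquad A_\nu A_\mu\le A_\mu\quad(\nu\ne\mu).\tag{4}$$

Since each row is supported on labels from earlier stages, every product of more than $M$ of these matrices vanishes.

Let $I$ be a set of at least $M$ players. For $0\le m\le M$, let $T_m^I$ be the average of $A_{\mu_1}\cdots A_{\mu_m}$ over all sequences of $m$ distinct elements of $I$, where $T_0^I=\mathrm{Id}$. For $m>M$, put $T_m^I:=0$. Define

$$\gamma^I:=\sum_{j=1}^MR^{j-1}\,T_j^I\mathbf 1.$$

We write $\gamma^\nu$ and $\gamma^{\nu\mu}$ for $\gamma^I$ when $I$ is the complement of $\{\nu\}$ and of $\{\nu,\mu\}$, respectively. Note that $\gamma_0^I=0$, and that an entry $\gamma^I_\ell$ is not changed by later extensions. Splitting off the first factor of each product gives

$$\gamma^I=\mathbf 1-d+\frac R{|I|}\sum_{\mu\in I}A_\mu\gamma^{I\setminus\{\mu\}}\qquad(|I|>M).\tag{5}$$

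The next lemma is the key to both lower bounds. It shows that the Catalan numbers are forced by the inequalities (4).

**Lemma 4.1** *If $|I|\ge2M$, then $0\le\gamma^I\le\Gamma_M\mathbf 1$.*

**Proof.** Nonnegativity is clear. We omit the superscript $I$. For a formal power series in $t$, put $\mathcal T\big(\sum_m\alpha_mt^m\big):=\sum_{m\le M}\alpha_mT_m$. With $s=t-t^2$, we claim that

$$q_k:=\mathcal T(s^k)\,d\ge0\qquad\text{for all }k\ge0.$$

We have $q_0=d$, and $q_k=0$ for $k>M$. For $1\le k\le M$, draw distinct indices $\nu_1,\mu_1,\dots,\nu_k,\mu_k\in I$ uniformly at random. By (4), the matrix

$$(A_{\mu_1}-A_{\nu_1}A_{\mu_1})\cdots(A_{\mu_k}-A_{\nu_k}A_{\mu_k})$$

is nonnegative. Its expansion contains $\binom ki$ products of length $k+i$, each with sign $(-1)^i$. The indices of each such product form a uniformly distributed sequence of distinct elements. The expectation of the matrix is therefore $\sum_i(-1)^i\binom kiT_{k+i}=\mathcal T(s^k)$, which proves the claim.

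The equation in (4) gives $T_md=T_m\mathbf 1-T_{m+1}\mathbf 1$. Summing over $m\ge j$, we obtain

$$T_j\mathbf 1=\mathcal T\Big(\frac{t^j}{1-t}\Big)d\qquad(j\ge0).$$

Together with (2) and Lemma 2.3 (a), this yields

$$\mathbf 1=\sum_{k=0}^MC_kq_k\qquad\text{and}\qquad\gamma=\sum_{k=0}^M\Gamma_kC_kq_k.$$

Since $q_k\ge0$ and $\Gamma_k\le\Gamma_M$ for $k\le M$, the assertion follows. □

The *game of a label system* is defined by $Y_\nu:=\Sigma(L)$, $c^\nu:=e_0$ and

$$\theta_\nu(x):=1-\frac{x^\nu\gamma^\nu}{\Gamma_M},\qquad X_\nu(x^{-\nu}):=\{z\in\Sigma(L)\mid zA_\mu\le x^\mu\ \text{ for all }\mu\ne\nu\}.\tag{6}$$

Its constraints are linear. Each cost function is affine and depends only on the player's own variables.

**Lemma 4.2** *The game (6) satisfies Assumption 2.1 and has the feasible set $W(L)$. For each label $\ell\ne0$, we have $e_\ell\in X_\nu(a_\ell^{-\nu})$ for all $\nu$, and*

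$$\frac1N\sum_{\nu=1}^N\big(u_\nu(e_\ell,a_\ell^{-\nu})-R\,u_\nu(a_\ell)\big)=\frac1{\Gamma_M}.$$

*In particular, $E_R(a_\ell)\ge1/\Gamma_M$.*

**Proof.** Lemma 4.1 gives $\theta_\nu(Y)\subseteq[0,1]$, and Assumption 2.1 (c) follows from $e_0A_\mu=0$. The convexity assumptions and the form of the feasible set are immediate. The inclusion follows from $e_\ell A_\mu=a_\ell^\mu$.

For $I=\{1,\dots,N\}$, symmetry gives $\gamma^I=\frac1N\sum_\nu\gamma^\nu$. Row $\ell$ of (5) therefore reads $\frac1N\sum_\nu(\gamma_\ell^\nu-R\,a_\ell^\nu\gamma^\nu)=1$. Divide by $\Gamma_M$. □

A *best response method* knows $N$, the dimensions and $c$. In each round, it chooses an arbitrary point $x\in\mathbb R^n$. For every $\nu$, it is told the value $\theta_\nu(x)$ and whether $x^\nu\in X_\nu(x^{-\nu})$. It also receives an exact best response together with its cost, or the message that $X_\nu(x^{-\nu})$ is empty. If there are several best responses, any of them may be returned. The method's own computations are unrestricted.

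**Theorem 4.3** *Let $K\ge0$, $R\ge1$, $N\ge2K+3$ and $n_\nu\ge(N+1)K+3$ for all $\nu$. For every deterministic best response method with $K$ rounds, there are a game with affine costs and linear constraints satisfying Assumption 2.1, and a choice of best responses, such that the output $x$ is infeasible or satisfies*

$$E_R(x)\ge\frac1{\Gamma_{K+1}(R)}.$$

*Hence the bound in Corollary 3.3 is the exact minimax value for these parameters.*

**Proof.** Put $M:=K+1$. We build a label system while the method runs, with one extension per round and one for the output.

The game (6) is placed in $\mathbb R^n$ by means of orthonormal vectors $b_\ell^\nu\in\mathbb R^{n_\nu}$, $\ell\in L$, where $b_0^\nu=c^\nu$. A strategy $z\in\Sigma(L)$ is identified with $\sum_\ell z_\ell b_\ell^\nu$, and a point $x$ enters (6) through its coordinates $\xi_\ell^\mu:=\langle b_\ell^\mu,x^\mu\rangle$. Whenever a label is created, we choose $b_\ell^\nu$ orthogonal to the vectors already chosen and to block $\nu$ of all points submitted so far. There are at most $NK+2$ labels and $K+1$ points, so the dimension suffices.

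Consequently, the coordinates of a point vanish on all labels created after its submission. Its costs and its feasibility are therefore determined by the current system. It remains to supply best responses that stay valid after later extensions.

To this end, put

$$g_\nu(a):=1+\frac R{N-1}\sum_{\mu\ne\nu}a^\mu\gamma^{\nu\mu}.$$

This function is affine and does not depend on $a^\nu$. By (5), $\gamma_\ell^\nu=g_\nu(a_\ell)$ for $\ell\ne0$. Now let $z\in\Sigma(L)$ with $m:=1-z_0>0$. The point $a:=\frac1m\sum_{\ell\ne0}z_\ell a_\ell$ lies in $W(L)$, and

$$zA_\mu=m\,a^\mu,\qquad z\gamma^\nu=m\,g_\nu(a).\tag{7}$$

Let $L$ be the current system, and let the submitted point have the coordinates $\xi$. Fix $\nu$. If $\xi^{-\nu}$ has a negative entry, the strategy set of player $\nu$ is empty in every extension, and we report this. Otherwise, let $(m,a)$ solve

$$\max\ m\,g_\nu(a)\quad\text{s.t.}\quad m\in[0,1],\quad a\in W(L),\quad m\,a^\mu\le\xi^\mu\ \ (\mu\ne\nu).\tag{8}$$

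The feasible set of (8) is nonempty and compact. We create a label $\ell$ with $a_\ell:=a$ and answer $z:=m\,e_\ell+(1-m)e_0$. This strategy is admissible, and $z\gamma^\nu$ is the optimal value of (8). The labels created for the different players form one extension.

We show that $z$ is a best response in the final system $L'$. Let $z'\in\Sigma(L')$ be admissible. If $z'=e_0$, its payoff is zero. Otherwise, let $m'>0$ and $a'\in W(L')$ correspond to $z'$ as in (7). Since $m'a'^\mu\le\xi^\mu$, the blocks $a'^\mu$ with $\mu\ne\nu$ are supported on $L$. Move the mass of $a'^\nu$ outside $L$ to the label $0$, and call the resulting point $a''$. For $\mu\ne\nu$, we have

$$a''^\nu A_\mu\le a'^\nu A_\mu\le a'^\mu\qquad\text{and}\qquad a'^\mu A_\nu\le a''^\nu.$$

The second inequality holds because $a'^\mu A_\nu\le a'^\nu$ and $a'^\mu A_\nu$ is supported on $L$. The remaining inequalities are unchanged, so $a''\in W(L)$. Thus $(m',a'')$ is feasible for (8), and

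$$z'\gamma^\nu=m'g_\nu(a')=m'g_\nu(a'')\le z\gamma^\nu.$$

Hence all answers are correct in the final game.

If the output $x$ is infeasible, we are done. Otherwise, it is a point of the current polytope $W(L)$. The last extension adds a label $\ell$ with $a_\ell:=x$, and Lemma 4.2 gives $E_R(x)\ge1/\Gamma_M$. □

The dual gap function from [9] is evaluated by optimizing over $W$ and over $\operatorname{gph}\Omega$, which reveals more than a best response does. We next show that a fixed number of approximate solutions of such problems does not change the limiting constant.

An *$\eta$-query* is an arbitrary function $F:Y\times Y\to[0,1]\cup\{+\infty\}$. It is answered by any point of $\operatorname{gph}\Omega\cap(Y\times Y)$ at which $F$ is at most its infimum over this set plus $\eta$. After scaling, this includes best response problems and the two subproblems from [9], restricted to $Y$. The function $F$ need not be convex.

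**Theorem 4.4** *Let $K\ge0$, $1\le R<2$ and $\eta,\delta\in(0,1)$. There is a finite family of games satisfying Assumption 2.1, with common $N$, $Y$, $c$ and costs, such that the following holds. For every deterministic method that knows the family and makes $K$ $\eta$-queries, there are a game in the family and valid answers for which the output $x$ is infeasible or satisfies*

$$E_R(x)\ge\frac{(2-R)^2}{4-R}-\delta.$$

*For $R=1$, the right-hand side is $\frac13-\delta$.*

**Proof.** Choose an integer $M\ge2(2+1/\eta)^K$, and put $N:=2M+1$ and $\sigma:=\delta/(1+R)$.

Every polytope has a finite subset $S$ such that each of its points can be written as $(1-\sigma)a+\sigma y$ with $a\in S$ and $y$ in the polytope. Indeed, let $S$ consist of the convex combinations of the vertices with weights in $\frac1q\mathbb Z$. If $q$ is large, then $\sum_i\lfloor q\lambda_i/(1-\sigma)\rfloor\ge q$ for all convex weights $\lambda$. So there are convex weights $\lambda'$ in $\frac1q\mathbb Z$ with $(1-\sigma)\lambda'\le\lambda$.

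Starting from $L_0=\{0\}$, let $L_{m+1}$ be the extension of $L_m$ by such a subset of $W(L_m)$. For $m=1,\dots,M$, let $\mathcal G_m$ be the game of $L_M$ with the additional constraint that the strategy $z$ in (6) be supported on $L_m$. These games satisfy Assumption 2.1. The graphs of their constraints increase with $m$, and $\mathcal G_m$ has the feasible set $W(L_m)$.

Let $m<m'$ and $x\in W(L_m)$. Write $x=(1-\sigma)a_\ell+\sigma y$ with $\ell\in L_{m+1}\setminus L_m$ and $y\in W(L_m)$. In $\mathcal G_{m'}$, every player can respond to $x$ by $(1-\sigma)e_\ell+\sigma e_0$. Lemmas 4.2 and 2.3 (c) therefore give, in $\mathcal G_{m'}$,

$$E_R(x)\ge\frac{1-\sigma}{\Gamma_M}-\sigma R\ge\frac1{\Gamma_M}-\delta\ge\frac{(2-R)^2}{4-R}-\delta.\tag{9}$$

We maintain a set of indices $m$ that are consistent with all answers, initially $\{1,\dots,M\}$. Given a query $F$, let $F_m$ be its infimum in $\mathcal G_m$. Group the indices by the value of $\lfloor F_m/\eta\rfloor$, with one further group for $F_m=+\infty$. There are at most $2+1/\eta$ groups, and we keep a largest one.

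We answer with a point from the smallest graph in this group. If the common value $\lfloor F_m/\eta\rfloor=i$ is finite, we choose this point so that $F<(i+1)\eta$. The answer is then valid for the whole group.

After $K$ queries, at least two indices $m<m'$ remain. Either the output is infeasible in $\mathcal G_m$, or it satisfies (9) in $\mathcal G_{m'}$. □

Finally, convexity in the players' own variables alone does not allow any constant below $1$ that is independent of $N$.

**Example 4.5** Consider a deterministic best response method with $K$ rounds, and let $n_\nu\ge2K+3$ and $c=0$. Let $x_1,\dots,x_{K+1}$ be the submitted points, the last one being the output. Whenever $x_k^{-\nu}$ has not occurred before, choose a unit vector $b_k^\nu$ orthogonal to the earlier ones and to $x_1^\nu,\dots,x_k^\nu$. Use it as the response whenever this value of $x^{-\nu}$ is submitted.

Let $X_\nu\equiv Y_\nu$ be the convex hull of $0$ and these vectors, and put $u_\nu(x):=\sum_k\chi_k^\nu(x^{-\nu})\langle b_k^\nu,x^\nu\rangle$. Here the $\chi_k^\nu$ are continuous functions with values in $[0,1]$, disjoint supports for each $\nu$, and $\chi_k^\nu(x_k^{-\nu})=1$. The answers are correct for this game, and $v_\nu(x_{K+1})=1$ for all $\nu$.

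If $u_\nu(x_{K+1})\ne0$, there is an index $k(\nu)$ with $x_{K+1}^{-\nu}=x_{k(\nu)}^{-\nu}$ and $\langle b_{k(\nu)}^\nu,x_{K+1}^\nu\rangle\ne0$. This cannot hold for two players $\mu\ne\nu$ with $k(\mu)\le k(\nu)$, because $x_{K+1}^\nu=x_{k(\mu)}^\nu$ would be orthogonal to $b_{k(\nu)}^\nu$. Hence a feasible output has average regret at least $1-1/N$. ◇

## 5 A Guarantee for Every Player

Theorem 3.2 controls an individual player only in expectation. We now obtain a single point that is acceptable to all players. The price is a larger constant and a number of steps proportional to $N$. The players move one at a time and spend the weight of their fallback strategies gradually, by a rule modeled on the threat-based strategies for one-way trading [7].

**Algorithm 5.1** *Let $\delta>0$ and $\rho:=e^{-1/2}$. Put $x:=c$ and $\lambda_\nu:=\rho$ for all $\nu$. While some player $\nu$ has regret greater than $\rho+\delta$, let $z$ be a best response of this player and put, in this order,*

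$$\tau:=1-\frac{\lambda_\nu}{v_\nu(x)},\qquad\lambda_\nu:=v_\nu(x),\qquad x^\nu:=x^\nu+\tau(z-c^\nu).$$

**Theorem 5.2** *Let Assumption 2.1 hold. Then Algorithm 5.1 stops after at most $1/\delta$ moves per player, at a point $x\in W$ where every player has regret at most $e^{-1/2}+\delta$.*

**Proof.** We show by induction that $x\in W$ and $u_\nu(x)\ge\lambda_\nu-\rho$ for all $\nu$. This is true at the start. Suppose that it has held so far and that player $\nu$ moves. Then

$$v_\nu(x)>u_\nu(x)+\rho+\delta\ge\lambda_\nu+\delta,$$

so $0<\tau\le\ln(v_\nu(x)/\lambda_\nu)$. Since $\lambda_\nu$ stays in $[\rho,1]$, each player moves at most $1/\delta$ times. Moreover, the step sizes of each player add up to at most $\ln(1/\rho)=\frac12$.

Let $x$ now denote the point after the move, and fix any player $\mu$. Let the moves of $\mu$ so far have been made at the points $x_i$, with responses $z_i$ and step sizes $\tau_i$. Put $\bar\tau:=\sum_i\tau_i\le\frac12$ and

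$$y:=\frac{x-\sum_i\tau_ix_i}{1-\bar\tau}=c+\frac{(x-c)-\sum_i\tau_i(x_i-c)}{1-\bar\tau}.$$

We claim that $y\in Y$. For each player $\kappa$, we have $x^\kappa-c^\kappa=\sum_l\tau'_l(z'_l-c^\kappa)$ with $z'_l\in Y_\kappa$ and $\sum_l\tau'_l\le\frac12$. Each $x_i^\kappa-c^\kappa$ is a partial sum of this expression. Hence $y^\kappa-c^\kappa=\sum_l\beta_l\tau'_l(z'_l-c^\kappa)$ with $\beta_l\in[1,2]$, and so $y^\kappa\in Y_\kappa$.

By construction,

$$x=(1-\bar\tau)\,(c^\mu,y^{-\mu})+\sum_i\tau_i\,(z_i,x_i^{-\mu}).$$

As in the proof of Theorem 3.2, this gives $x^\mu\in X_\mu(x^{-\mu})$ and $u_\mu(x)\ge\sum_i\tau_iv_\mu(x_i)$. The term $\tau_iv_\mu(x_i)$ is the increase of $\lambda_\mu$ in move $i$, so the sum equals $\lambda_\mu-\rho$. This completes the induction. □

## 6 Final Remarks

For compact games with fallback strategies, the convexity assumptions of [9] allow a constant approximation of equilibria without any monotonicity. Catalan averaging attains the best possible average regret for each number of best response rounds, in the setting of Theorem 4.3.

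Our lower bounds are oracle bounds for deterministic methods, and their games grow with the number of rounds. They do not exclude better methods whose running time is polynomial in the size of the game. This leaves three questions open. First, is $1/3$ also the threshold for polynomial-time methods? Second, what is the optimal constant for a fixed number of players? Third, can the constant $e^{-1/2}$ in Theorem 5.2 be lowered, for instance by combining our methods with a descent on the maximal regret as in [5, 17]?
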